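# One Channel Is Enough: Tight Regret Limits for Convolutional Neural Bandits with Smooth Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing which image to display is often modeled as a contextual bandit whose reward is learned by a convolutional neural network (CNN). For Lipschitz and smooth activations, Ban and He [2021] give a regret bound that becomes $\tilde O(\sqrt T)$ once two instance-dependent quantities are treated as constants. We determine what is possible without that convention when the reward is their own network, with one hidden channel and a known last layer. With $d$ unknown filter weights, an upper confidence bound (UCB) algorithm has regret $\tilde O(T^{(d+2)/(d+4)})$. We prove that this exponent is optimal at every depth for the ELU activation, given polynomially many pixels and arms. For UCB guarantees the same barrier appears with only two arms, although $\tilde O(\sqrt T)$ regret is then achievable by other means. For one sigmoid or softplus filter, the optimal regret is $\sqrt T(\log T)^{d/2}$ up to a factor $(\log T)^{1+o(1)}$. The proofs exchange the roles of image and filter: the patches of an image act as the neurons of a wide network on the space of filters.

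## 1 Introduction

A visual recommender repeatedly selects one of $n$ images and observes a noisy reward. CNNs are a natural reward model for this task, since a few filter weights describe how an image of any resolution is processed.

Ban and He [2021] proposed CNN-UCB for this problem and analyzed it for activations that are Lipschitz and have a Lipschitz derivative. Their bound involves an effective dimension $\bar d$ and a norm $\bar S$. They summarize it as $\tilde O(\sqrt T)$, with no assumption on the reward function. Could a sharper confidence bound, a wider network or a different algorithm deliver this rate without $\bar d$ and $\bar S$?

We study a very favorable case. The reward is exactly their network with a single channel per hidden layer, and only the filters are unknown. Estimation is then a parametric problem. At a single position, a one-layer network with a strictly increasing activation is a generalized linear model, which has $\tilde O(\sqrt T)$ regret. Nevertheless, applying the same filter at many positions forces a nonparametric regret rate. Our contributions are:

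1. We show that the minimax regret of ELU networks with $d$ filter weights is $\tilde\Theta(\min\{\sqrt{nT},\,T^{(d+2)/(d+4)}\})$ for sufficiently large images of polynomial size. This holds at every depth and for almost every choice of signs in the last layer.
2. With two arms, we show that every valid UCB algorithm accumulates confidence widths of order $T^{(d+2)/(d+4)}$. If its upper bounds never exceed what the model allows, its actual regret is this large too.
3. For sigmoid and softplus, the two activations named by Ban and He, we show that the power of $\log T$ in the minimax regret of one filter lies between $d/2-o(1)$ and $d/2+1$.

Section 2 reviews earlier work. Sections 3 and 4 give the problem and the algorithm. Section 5 states the theorems, and Section 6 derives them from five lemmas, which are proved in the Appendix.

## 2 Related Work

**Contextual bandits.** Linear and generalized linear rewards admit $\tilde O(\sqrt T)$ regret [Abbasi-Yadkori et al., 2011; Filippi et al., 2010]. An unknown link function already costs $T^{2/3}$ [Dey et al., 2026], but our activation is known. Liu et al. [2021] obtain $\tilde O(T^{(d+\alpha)/(d+2\alpha)})$ for the infinite-dimensional class of $\alpha$-Hölder rewards by fitting polynomials on cells of arms. We apply that idea to cells of parameters, in order to analyze the algorithm of Russo and Van Roy [2013]. Foster et al. [2018] construct an abstract finite class on which confidence-based strategies over-explore, and our two-arm schedule follows the same principle.

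**Neural bandits.** Zhou et al. [2020] and Ban and He [2021] bound regret through tangent kernels. Kassraie and Krause [2022] and Deb et al. [2024] point out that bounds of this form need not be sublinear. Kassraie and Krause also prove sublinear upper bounds for ReLU tangent kernels, including a convolutional one. Kernel lower bounds, such as that of Ma and Scarlett [2026], let the reward range over a whole Hilbert ball. They do not apply to a network with finitely many unknown weights.

**Lower bounds for networks.** The closest results are those of Dong et al. [2021] and Li et al. [2022], who show that a single ReLU neuron is hard to explore. Using spherical caps, Li et al. hide about $\Delta^{-d/2}$ separate reward peaks of height $\Delta$. Failures of optimism for neural and ridge rewards appear in Dong et al. [2021] and Rajaraman et al. [2023].

Our work differs in three ways. First, our activations are smooth and strictly increasing, so a single neuron is easy and the hardness comes from weight sharing. Second, with a Lipschitz derivative a cap of depth $\delta$ has height only $O(\delta^2)$, so caps give about $\Delta^{-d/4}$ peaks. Our construction gives $\Delta^{-d/2}$. Third, we prove matching upper bounds.

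## 3 Problem Definition

**Notations.** We write $[K]=\{1,\dots,K\}$ and use $|\cdot|$ for the Euclidean or Frobenius norm. The symbols $C$, $\lesssim$, $\asymp$, $O$ and $\Omega$ involve constants that depend only on the activation, the depth, the kernel shape and the number of input channels. They never depend on $T$, $n$ or the number of pixels $p$. We assume that $n\ge2$ and that $T$ exceeds a constant, and we set $\Lambda=\log(pT)$.

**Network.** The $p$ pixels form a segment ($\nu=1$) or a square ($\nu=2$) in $\mathbb Z^\nu$. An image is a matrix $x\in\mathbb R^{c\times p}$ with $|x|=1$. The kernel window is $Q=\{0,\dots,\kappa-1\}^\nu$, of size $q\ge2$. With stride one, zero padding and $h^0=x$, the width-one network of Ban and He is

$$
h^l(i)=\frac1{\sqrt q}\,\sigma\Big(\sum_{j\in Q}\langle w^l_j,h^{l-1}(i+j)\rangle\Big)\quad(l\in[L]),\qquad f(x;\theta)=\sum_i v_i\,h^L(i).
$$

Here $w^1_j\in\mathbb R^c$, and $w^l_j\in\mathbb R$ for $l\ge2$. The *readout* $v\in[-1,1]^p$ is known. Entries of order one match their initialization at width one.

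We fix the scale of each filter by setting its corner entry $w^l_0$ to $1$ (in the first input channel when $l=1$). The remaining entries form the unknown parameter

$$
\theta\in\Theta=[-1,1]^d,\qquad d=cq-1+(L-1)(q-1).
$$

We assume $d\ge2$. The unit $h^L(i)$ depends only on the pixels in $i+F$, where $F=\{0,\dots,L(\kappa-1)\}^\nu$. A *patch* is an element of $\mathbb R^{c\times F}$.

**Bandit.** An instance consists of $\theta^*\in\Theta$ and $T$ lists of $n$ images, fixed in advance, whose means $f(x;\theta^*)$ lie in $[0,1]$. In round $t$ the learner sees the $t$-th list, plays an image $x_t$ from it, and receives $r_t=f(x_t;\theta^*)+\xi_t$. The noises $\xi_t$ are independent $\mathcal N(0,1)$ variables. If $x_t^*$ is the best offered image, the regret is

$$
R_T=\mathbb E\sum_{t=1}^T\big(f(x_t^*;\theta^*)-f(x_t;\theta^*)\big).
$$

The minimax regret $R_T^*$ is the infimum over algorithms of the supremum of $R_T$ over instances.

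## 4 UCB Algorithms

A *UCB algorithm* assigns an interval $[U_t(x)-B_t(x),\,U_t(x)]$ to each offered image and plays one with the largest $U_t$. It may compute the intervals in any way, for example with a network of any width. We call it

- *valid* if, for every instance and every round, all offered means lie in their intervals with probability at least $7/8$;
- *proper* if $U_t(x)\le\max_{\theta\in\Theta}f(x;\theta)$ for every offered image.

Its *total width* is $V_T=\mathbb E\sum_tB_t(x_t)$. The usual analysis, including that of CNN-UCB, proves validity and then bounds the regret by the sum of the widths.

Our upper bounds use the least-squares method of Russo and Van Roy [2013] in the following form. We make no claim about its running time.

> **Algorithm 1.** Set $\beta=C\Lambda$ for a large constant $C$. In each round $t$:
> 1. Let $\mathcal L_t(\theta)=\sum_{s<t}(f(x_s;\theta)-r_s)^2$ and $\mathcal C_t=\{\theta\in\Theta:\mathcal L_t(\theta)\le\min_\Theta\mathcal L_t+\beta\}$.
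> 2. Give each offered $x$ the interval $[\min_{\mathcal C_t}f(x;\cdot),\,\max_{\mathcal C_t}f(x;\cdot)]$, with both endpoints clipped to $[0,1]$.
> 3. Play an image with the largest upper endpoint.

## 5 Main Theorems

We use the activation condition of Ban and He.

**Condition (Lipschitz and smooth).** Both $\sigma$ and $\sigma'$ are $\mu$-Lipschitz for some $\mu>0$.

**Theorem 1.** *Let $\sigma$ satisfy the Condition, and suppose that $\sigma(0)=0$ or $L=1$. For every readout, Algorithm 1 is valid and proper, and both its regret and its total width are $O(T^{(d+2)/(d+4)}\Lambda)$. Moreover,*

$$
R_T^*\lesssim\min\big\{\sqrt{nT},\ T^{\frac{d+2}{d+4}}\big\}\,\Lambda .
$$

The ELU activation is $\sigma(s)=s$ for $s\ge0$ and $\sigma(s)=e^s-1$ for $s<0$. It is strictly increasing and satisfies the Condition with $\mu=1$. Our main result is that it attains the bound.

**Theorem 2.** *Let $\sigma$ be ELU, let $p$ exceed a constant, and put*

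$$
\Psi=\min\big\{T^{\frac{d+2}{d+4}},\ p^{2/5}T^{3/5}\big\}.
$$

*For all but an $e^{-\Omega(p)}$ fraction of the readouts $v\in\{-1,1\}^p$, the following hold.*

1. *$R_T^*\gtrsim\min\{\sqrt{nT},\Psi\}$.*
2. *For $n=2$, every valid UCB algorithm has an instance with $V_T\gtrsim\Psi$. If the algorithm is proper, then $R_T\gtrsim\Psi$ on that instance.*

*The images in these instances have nonnegative pixels.*

The first term of $\Psi$ is the smaller one when $p\ge T^{(d-1)/(d+4)}$. In that range, Theorems 1 and 2 agree up to the single factor $\Lambda$, for every $n$.

**Theorem 3.** *Let $L=1$, and let $\sigma$ be sigmoid or softplus. For every readout,*

$$
R_T^*\lesssim\sqrt{T\min\{n,\Lambda^d\}}\;\Lambda .
$$

*If $p\ge(\log T)^{2d+1}$, there is a readout, depending on $T$ and $n$, for which*

$$
R_T^*\gtrsim\sqrt{T\min\big\{n,(\log T/\log\log T)^d\big\}} .
$$

**Comparison with existing works.** For color images and two layers of $3\times3$ filters, $d=34$ and the optimal exponent is $18/19$. At depth 16 it is $74/75$. For a single $3\times3$ sigmoid filter, the factor multiplying $\sqrt T$ is at least $(\log T)^{13-o(1)}$.

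These results do not contradict an inequality that keeps $\bar d$ and $\bar S$ explicit. They show that those quantities cannot be treated as constants under the Condition, even when the reward is a network of width one. At a fixed image size and with two arms, no valid confidence bound can certify regret $o(T^{3/5})$ through its total width. CNN-UCB need not be proper, so with two arms this conclusion concerns its total width. Theorem 2(1) applies to its actual regret.

Fixing the corner entries has a limited effect. If they are also unknown in $[-1,1]$, the lower bounds persist, and the proof of Theorem 1 applies with $d+L$ in place of $d$.

## 6 Needle Systems and Main Proof

**Upper bounds.** For $g:\Theta\to\mathbb R$, let $\|g\|_*=\sup|g|+\sup|\nabla g|+\mathrm{Lip}(\nabla g)$. Apart from a polynomial, the network is smooth in its filters uniformly in the image size.

**Lemma 6.1.** *Under the hypotheses of Theorem 1, every image satisfies $f(x;\cdot)=P_x+E_x$, where $P_x$ is a polynomial of degree at most $L$ with coefficients $O(p)$, and $\|E_x\|_*\lesssim1$.*

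**Lemma 6.2.** *Assume the hypotheses of Theorem 1, and partition $\Theta$ into $J$ cubes. Suppose that on each cube, every $f(x;\cdot)$ is within $\epsilon$ of a polynomial of degree at most $k\lesssim\Lambda$ whose coefficients about the center of the cube are at most $(pT)^{O(1)}$. Put $D=\binom{k+d}{d}$. Then Algorithm 1 is valid and proper, and*

$$
R_T+V_T\lesssim\sqrt D\,\big(\sqrt{JT}+\epsilon T\big)\Lambda .
$$

**Lower bounds.** We use a variant of the star number of Foster et al. [2021]. For $0<\Delta\le1/2$, a *$(K,\Delta)$-needle system* consists of parameters $\theta_1,\dots,\theta_K$ and images $y_0,\dots,y_K$ such that $f(y_0;\theta)=1/2$ for all $\theta\in\Theta$ and, for $a,b\in[K]$,

$$
f(y_a;\theta_b)=\frac{1-\Delta}2+\Delta g_{ab},\qquad\text{where}\quad\sum_{b}\big(g_{ab}-\mathbf 1\{a=b\}\big)^2\le\frac1{16}\ \text{ for each }a. \tag{1}
$$

Thus $y_a$ is good under $\theta_a$ and says little about the other parameters.

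**Lemma 6.3.** *Let $2\le K\le T$, and suppose a $(K,\Delta)$-needle system exists with $\Delta=\frac18\sqrt{K/T}$. If $n\ge K$, then $R_T^*\gtrsim\sqrt{KT}$. If $n=2$, every valid UCB algorithm has an instance with $V_T\gtrsim\sqrt{KT}$, and also $R_T\gtrsim\sqrt{KT}$ if the algorithm is proper.*

The next lemma is the core of the paper. A finite difference of patches produces a function of $\theta$ that is concentrated near one hypersurface. We average such functions over random hypersurfaces through $\theta_a$. They reinforce one another at $\theta_a$ and cancel elsewhere, as in filtered back-projection in tomography.

**Lemma 6.4.** *There is a constant $\eta_0>0$ with the following property. For ELU, for $p$ above a constant, and for all but an $e^{-\Omega(p)}$ fraction of sign readouts, a $(K,\Delta)$-needle system of nonnegative images exists whenever*

$$
K\ge2,\qquad 0<\Delta\le\eta_0\min\{K^{-2/d},(p/K)^2\}.
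$$

**Lemma 6.5.** *Let $L=1$, and let $\sigma$ be sigmoid or softplus. There is a constant $C$ such that, for integers $M\ge C$, some readout admits a $(K,\Delta)$-needle system whenever $K\le M^d$, $0<\Delta\le M^{-CM}$ and $p\ge CM^{2d+1}$.*

**Proof of Theorem 1.** Use cubes of side $\delta\asymp T^{-1/(d+4)}$, and replace $E_x$ on each cube by its affine Taylor approximation. By Lemma 6.1, Lemma 6.2 applies with $k=L$, $J\lesssim\delta^{-d}$ and $\epsilon\lesssim\delta^2$. This proves the claims about Algorithm 1.

For the other term we use Exp4. With rewards in $[0,1]$ and $N$ experts, one of them uniform, its expected regret to the best expert is $O(\sqrt{nT\log N})$ [Auer et al., 2002]. By Lemma 6.1, a grid of $(pT)^{O(1)}$ parameters approximates every $f(\cdot\,;\theta)$ uniformly within $1/T$. Take the greedy policies of these parameters and the uniform policy as experts. Clip rewards to $[-2\sqrt{\log T},\,1+2\sqrt{\log T}]$, which changes each mean by at most $1/T$, and rescale them to $[0,1]$. The resulting regret is $O(\sqrt{nT}\Lambda)$. ∎

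**Proof of Theorem 2.** For a small constant $\eta_1>0$, put

$$
K^*=\lfloor\eta_1\Psi^2/T\rfloor=\big\lfloor\eta_1\min\{T^{d/(d+4)},\,p^{4/5}T^{1/5}\}\big\rfloor .
$$

Then $2\le K^*\le T$. For $2\le K\le K^*$, the value $\Delta=\frac18\sqrt{K/T}$ meets the condition of Lemma 6.4. Apply Lemma 6.3 with $K=\min\{n,K^*\}$ for part 1, and with $K=K^*$ for part 2. ∎

**Proof of Theorem 3.** Both activations are holomorphic on $|\mathrm{Im}\,s|<\pi$. Cauchy's estimate gives $|\sigma^{(j)}(s)|/j!\lesssim1$ for all $j$ and all real $|s|\le\sqrt{d+1}$, a range that contains every preactivation.

Partition $\Theta$ into $O(1)$ cubes of $\ell_1$-radius at most $1/2$. On each cube, truncate the Taylor series at degree $k=\lceil\log_2(pT)\rceil$. The error is $O(p2^{-k})=O(1/T)$, and the coefficients are $O(p\,d^k)=(pT)^{O(1)}$. Lemma 6.2 gives regret $O(\sqrt T\Lambda^{d/2+1})$. Together with Theorem 1, this proves the upper bound.

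For the lower bound, take $M=\lfloor\eta_1\log T/\log\log T\rfloor$, with $\eta_1$ so small that $M^{-CM}\ge T^{-1/4}$. Put $K=\min\{n,M^d\}$. Then $\frac18\sqrt{K/T}\le T^{-1/4}$, so Lemmas 6.5 and 6.3 apply. ∎

## 7 Conclusion

Weight sharing keeps the number of unknowns small, but it lets an image isolate one small region of filter space while revealing almost nothing about the rest. Under the Lipschitz and smooth condition, the best exponent that holds uniformly over image sizes and arm sets is therefore $(d+2)/(d+4)$. UCB guarantees face this exponent even with two arms.

We have not optimized the dependence of the constants on the architecture. We also do not claim that the term $p^{2/5}T^{3/5}$ is tight for small images.

## Appendix A. Proofs of Lemmas 6.1 and 6.2

**Proof of Lemma 6.1.** If $L=1$, subtracting $\sigma(0)$ from $\sigma$ changes $f$ by a constant of size $O(p)$. So assume $\sigma(0)=0$, and let $\psi(s)=\sigma(s)-\sigma'(0)s$. Then $|\psi(s)|\le\mu s^2/2$, $|\psi'(s)|\le\mu|s|$, and $\psi'$ is $\mu$-Lipschitz. The chain rule gives

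$$
\|\psi\circ g\|_*\le4\mu\|g\|_*^2. \tag{2}
$$

Fix a position $i$, and let $z_i$ be the restriction of $x$ to $i+F$, so that $|z_i|\le1$. We claim that each unit of layer $l$ used to compute $h^L(i)$ is a polynomial in $\theta$ of degree at most $l$ with coefficients $O(|z_i|)$, plus a remainder of norm $O(|z_i|^2)$.

This is clear for $l=0$. If it holds for $l-1$, then each preactivation $g$ of layer $l$ has the claimed form, and $\|g\|_*\lesssim|z_i|$. The claim for $l$ follows from $\sigma(g)=\sigma'(0)g+\psi\circ g$ and (2). Finally, sum over $i$, using $|v_i|\le1$ and $\sum_i|z_i|^2\le|F|$. ∎

**Proof of Lemma 6.2.** Properness holds because $\mathcal C_t\subseteq\Theta$ and the offered means are nonnegative. Define

$$
\zeta_s(\theta)=f(x_s;\theta)-f(x_s;\theta^*),\qquad Y_t(\theta)=\sum_{s<t}\Big(\tfrac12\xi_s\zeta_s(\theta)-\tfrac18\zeta_s(\theta)^2\Big).
$$

Then

$$
\mathcal L_t(\theta)-\mathcal L_t(\theta^*)=\tfrac12\sum_{s<t}\zeta_s(\theta)^2-4Y_t(\theta).
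$$

For fixed $\theta$, the process $e^{Y_t(\theta)}$ is a martingale of mean one. With probability at least $1-1/T$, all $|\xi_s|\le T$, and then Lemma 6.1 makes $Y_t$ Lipschitz in $\theta$ with constant $O(p^2T^2)$.

Apply Markov's inequality with a union bound over $t$ and over a grid of $(pT)^{O(1)}$ parameters. With probability at least $1-2/T$, we obtain $4Y_t(\theta)\le\beta$ for all $t$ and $\theta$. On this event,

$$
\theta^*\in\mathcal C_t,\qquad\sum_{s<t}\zeta_s(\theta)^2\le4\beta\quad\text{for all }\theta\in\mathcal C_t. \tag{3}
$$

This proves validity. The complementary event contributes $O(1)$ to $R_T+V_T$, so assume (3) for all $t$.

Let $\tilde\theta_t$ maximize $|\zeta_t|$ over $\mathcal C_t$. The regret of round $t$ is at most $B_t(x_t)\le2\min\{1,|\zeta_t(\tilde\theta_t)|\}$.

Fix a cube, and let $I$ be the set of rounds with $\tilde\theta_t$ in that cube. Let $\chi(\theta)\in\mathbb R^D$ be the vector of monomials about its center, divided by $\sqrt D$. On the cube, $|\chi|\le1$ and $|\zeta_s-\langle\phi_s,\chi\rangle|\le\epsilon$ for vectors $\phi_s$ of norm at most $(pT)^{O(1)}$.

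Put $A_t=\mathrm{Id}+\sum_{s\in I,\,s<t}\phi_s\phi_s^\top$. For $t\in I$, (3) gives

$$
\|\chi(\tilde\theta_t)\|_{A_t}^2\le H^2:=1+8\beta+2|I|\epsilon^2 .
$$

By Cauchy–Schwarz, $B_t(x_t)\le2\epsilon+2H\min\{1,\|\phi_t\|_{A_t^{-1}}\}$. The elliptical potential lemma [Abbasi-Yadkori et al., 2011, Lemma 11] states that

$$
\sum_{t\in I}\min\{1,\|\phi_t\|^2_{A_t^{-1}}\}\le2\log\det A_{T+1},
$$

and the right side is $O(D\Lambda)$. Hence

$$
\sum_{t\in I}B_t(x_t)\lesssim\epsilon|I|+H\sqrt{|I|D\Lambda}\lesssim\sqrt D\,\big(\sqrt{|I|}+\epsilon|I|\big)\Lambda .
$$

Summing over the $J$ cubes, with $\sum\sqrt{|I|}\le\sqrt{JT}$, proves the lemma. ∎

## Appendix B. Proof of Lemma 6.3

By (1), all means lie in $[0,1]$, and

$$
f(y_a;\theta_a)\ge\tfrac12+\tfrac\Delta4,\qquad f(y_a;\theta_b)\le\tfrac12-\tfrac\Delta4\quad(a\ne b).
$$

Fix an algorithm and a schedule of lists drawn from $y_0,\dots,y_K$. Let $\mathbb P_b$ be the law of the interaction under $\theta_b$, including the algorithm's randomness. Let $\mathbb P_0$ be the law when $y_0$ has mean $1/2$ and every other image has mean $(1-\Delta)/2$. This reference model need not be a network.

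Let $N_a$ count the plays of $y_a$. By (1), $\sum_bg_{ab}^2\le25/16$. The chain rule for relative entropy gives

$$
\frac1K\sum_b\mathrm{KL}(\mathbb P_0\|\mathbb P_b)=\frac{\Delta^2}{2K}\sum_{a\in[K]}\mathbb E_0[N_a]\sum_bg_{ab}^2\le\frac{\Delta^2T}{K}=\frac1{64}.
$$

Write $\tau_b$ for the total variation distance between $\mathbb P_0$ and $\mathbb P_b$. Pinsker's and Jensen's inequalities give $\sum_b\tau_b\le K/8$.

**Many arms.** Offer $y_1,\dots,y_K$ in every round, with repetitions if $n>K$. Then

$$
\frac1K\sum_b\mathbb E_bN_b\le\frac TK+\frac T8\le\frac{5T}8 .
$$

Each wrong play costs at least $\Delta/2$, so some $b$ has $R_T\ge3\Delta T/16$.

**Two arms.** Offer $\{y_0,y_a\}$, with $a$ cycling through $[K]$. Each $a$ occurs at least $T/(2K)$ times. Choose $b$ with $\tau_b\le1/8$, and let $\theta_b$ be the true parameter.

Consider a round that offers $y_a$ with $a\ne b$. Validity under $\theta_a$ gives

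$$
\mathbb P_a\big(U_t(y_a)\ge\tfrac12+\tfrac\Delta4\big)\ge\tfrac78 .
$$

Under $\mathbb P_b$, the probability that this event occurs and both intervals contain their means is therefore at least $7/8-\tau_a-\tau_b-1/8\ge5/8-\tau_a$.

In that case, the played interval has upper endpoint at least $1/2+\Delta/4$ and contains a mean that is at most $1/2$. So $B_t(x_t)\ge\Delta/4$. A proper algorithm also has $U_t(y_0)\le1/2$, so it plays $y_a$ and loses at least $\Delta/4$.

The expected number of such rounds is at least

$$
\frac T{2K}\sum_{a\ne b}\Big(\frac58-\tau_a\Big)\ge\frac T{2K}\cdot\frac{4K-5}8\ge\frac{3T}{32}.
$$

Since $\Delta T=\sqrt{KT}/8$, all the claims follow. ∎

## Appendix C. Proof of Lemma 6.4

**Step 1: Removing the overlap between patches.** Choose $\Omega(p)$ anchor pixels whose $\ell_\infty$-distances from each other and from the boundary exceed $4L\kappa$. Our images carry a patch $z_i$ on $i+F$ for each anchor $i$, and are zero elsewhere. No output unit sees two of these patches, and $\sigma(0)=0$. Hence

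$$
f(x;\theta)=\sum_{\text{anchors }i}\ \sum_{j\in F-F}v_{i+j}\,G_j(z_i;\theta),
$$

where the functions $G_j$ do not depend on $i$ and vanish at the zero patch.

Consider the four sign patterns on $F-F$ that are constant away from $0$. For uniformly random $v$, the patterns around different anchors are independent, and each of the four has probability $2^{-|F-F|}$. By Chernoff's bound, each occurs at $\Omega(p)$ anchors, except with probability $e^{-\Omega(p)}$. Fix such a $v$.

Pair anchors whose patterns agree at $0$ and are opposite elsewhere. Call a pair a *slot*, with the sign of its common center. There are $\Omega(p)$ slots of each sign. Writing the same patch $z$ at both anchors of a slot adds $\pm2G_0(z;\theta)$ to $f$, and adds $2|z|^2$ to $|x|^2$.

**Step 2: The composite filter.** Let $W(\theta)=w^1*\cdots*w^L\in\mathbb R^{c\times F}$. ELU is the identity on $[0,\infty)$. So if $z$ and $w^1,\dots,w^{L-1}$ are nonnegative,

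$$
G_0(z;\theta)=q^{-1/2}\sigma\big(q^{-(L-1)/2}\langle W(\theta),z\rangle\big). \tag{4}
$$

Let $\mathbf e$ be the patch with a single $1$, at position $0$ of the first channel. This pixel reaches $G_0$ only through the corner entries of the filters. Thus, for every $\theta\in\Theta$,

$$
\langle W(\theta),\mathbf e\rangle=1,\qquad G_0(t\mathbf e;\theta)=q^{-L/2}t\quad(t\ge0). \tag{5}
$$

Next we show that the differential $DW$ is injective on a dense set. As in Kohn et al. [2022], identify filters with polynomials in $\nu$ variables, so that convolution becomes multiplication. Let $P_l$ represent $w^l$, using the first channel when $l=1$. Consider a point where

$$
P_l=1+(X_1\cdots X_\nu)^{\kappa-1}/(l+1).
$$

These polynomials are pairwise coprime. A tangent vector in the kernel of $DW$ satisfies $\sum_l\dot P_l\prod_{k\ne l}P_k=0$, so $P_l$ divides $\dot P_l$. Comparing degrees shows that $\dot P_l$ is a scalar multiple of $P_l$. Its constant term is zero, so $\dot P_l=0$.

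The variation of any other input channel, multiplied by $P_2\cdots P_L$, is then zero, so it vanishes too. Thus some maximal minor of $DW$ is a nonzero polynomial in $\theta$, which proves the claim.

Choose an interior point $\theta_0$ at which $DW$ is injective, the filters $w^1,\dots,w^{L-1}$ are positive, and the entry of $w^L$ at the far corner of $Q$ is negative. Then $W(\theta_0)$ has entries of both signs. So there is a patch $u_0$ with all entries at least $3$ and $\langle W(\theta_0),u_0\rangle=0$.

Fix a constant $\eta\in(0,1]$ so small that the cube $\theta_0+[0,\eta]^d$ lies in $\Theta$ and the following hold on it:

- the first $L-1$ filters are positive;
- $|W(\theta)-W(\theta')|\asymp|\theta-\theta'|$;
- $|\langle W(\theta),u_0+\omega\rangle|\le1$ whenever $|\omega|\le\eta$.

Let $M=\lceil K^{1/d}\rceil$. Index the parameters by any $K$ points $a\in[M]^d$, and set $\theta_a=\theta_0+\eta a/M$.

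**Step 3: One finite difference.** Fix $a$ and numbers $\rho,\delta\in(0,1]$, and put $r=d+2$. Draw a patch $\omega$ from a fixed radial $C^\infty$ density supported in $|\omega|\le\eta$. Define

$$
u=u_0+\omega-\langle W(\theta_a),u_0+\omega\rangle\,\mathbf e .
$$

Its entries lie between $1$ and a constant. For $j=0,\dots,r$, write the nonnegative patch $q^{(L-1)/2}\rho\,(u+(j-1)\delta\mathbf e)$ into $\binom rj$ slots of sign $(-1)^j$. By (4) and (5), under $\theta_b$ these slots contribute $2q^{-1/2}\Gamma(Z_b)$, where

$$
Z_b=\langle W(\theta_b)-W(\theta_a),u_0+\omega\rangle,\qquad
\Gamma(s)=\sum_{j=0}^r(-1)^j\binom rj\sigma\big(\rho(s+(j-1)\delta)\big).
$$

The difference annihilates linear functions. We may therefore replace $\sigma$ by $\psi(s)=(e^s-1-s)\mathbf 1\{s<0\}$. At $s=0$ only the term $j=0$ survives, so

$$
\Gamma(0)=\psi(-\rho\delta)\ge\rho^2\delta^2/3 .
$$

Put $\gamma=\Gamma/\Gamma(0)$. It has two properties.

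(i) Since $\psi'$ is $1$-Lipschitz, the second differences of $s\mapsto\psi(\rho s)$ with step $\delta$ are at most $\rho^2\delta^2$ in absolute value. So $\gamma$ is the $d$-th difference, with step $\delta$, of a function bounded by $3$. In particular $|\gamma|\lesssim1$.

(ii) If $|s|>r\delta$, all arguments in $\Gamma(s)$ have the same sign. Since $|\psi^{(r)}|\le1$ away from zero, $|\gamma(s)|\le3(\rho\delta)^d\le3\delta$.

For $b\ne a$, let $\ell=|W(\theta_b)-W(\theta_a)|$, so that $\ell\asymp|a-b|/M\lesssim1$. Because $\omega$ is radial, $Z_b$ has density $\ell^{-1}\varphi((s-s_0)/\ell)$ for some $s_0$ and a fixed smooth, compactly supported $\varphi$.

By (i), a change of variables in $\mathbb E\gamma(Z_b)$ moves the $d$ differences onto this density. Its $d$-th difference has $L^1$ norm at most $(\delta/\ell)^d\|\varphi^{(d)}\|_1$. Also $\mathbb P(|Z_b|\le r\delta)\lesssim\delta/\ell$. Together with (ii), these facts give

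$$
|\mathbb E\gamma(Z_b)|\lesssim(\delta/\ell)^d,\qquad\mathbb E\gamma(Z_b)^2\lesssim\delta/\ell+\delta^2\lesssim\delta/\ell, \tag{6}
$$

uniformly in $\rho$.

**Step 4: Averaging.** We use the sampling argument of Maurey and Barron [Barron, 1993], with the localized variance bound (6). Repeat Step 3 independently $N$ times in different slots, and let $g_{ab}$ be the average of the $N$ values of $\gamma(Z_b)$. Then $g_{aa}=1$, because $Z_a=0$. Moreover,

$$
\mathbb E\sum_{b\ne a}g_{ab}^2\lesssim\sum_{b\ne a}\left[\Big(\frac{\delta M}{|a-b|}\Big)^{2d}+\frac{\delta M}{N|a-b|}\right]\lesssim(\delta M)^{2d}+\frac{\delta K}N .
$$

Here we used $\sum_{b\ne a}|a-b|^{-2d}\lesssim1$ and, since $d\ge2$, $\sum_{b\ne a}|a-b|^{-1}\lesssim M^{d-1}$.

Take $N=\lceil C_1\delta K\rceil$ for a large constant $C_1$. If $\delta K^{1/d}$ is below a small constant, the expectation is at most $1/16$. So for each $a$, some realization has $\sum_{b\ne a}g_{ab}^2\le1/16$.

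**Step 5: Height and normalization.** The patches of Step 4 have total squared norm at most $C_2N\rho^2$, for a constant $C_2\ge1$. This is at most $1/2$ when $\rho\le\rho_0=(2C_2N)^{-1/2}$. Under $\theta_b$ they contribute

$$
2q^{-1/2}N\psi(-\rho\delta)\cdot g_{ab}.
$$

The prefactor is continuous in $\rho$ and vanishes at $0$. At $\rho_0$ it is at least $\eta'\delta^2$, where $\eta'=1/(3C_2\sqrt q)$.

Set $\delta=\sqrt{\Delta/\eta'}$, choose $\rho\le\rho_0$ so that the prefactor equals $\Delta$, and then fix the realizations from Step 4. For small $\eta_0$, the hypothesis on $\Delta$ makes both $\delta K^{1/d}$ and $\delta K/p$ as small as required.

To add the constant in (1), write $t\mathbf e$ into $q^L$ further positive slots. By (5), this adds $2q^{L/2}t$ for every $\theta$. Any value in $[0,1/2]$ is obtained at a cost of at most $1/8$ in squared norm. Use the value $(1-\Delta)/2$ for $y_a$. For $y_0$, use the value $1/2$ and no finite differences.

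Finally, write a common nonnegative multiple of $\mathbf e$ into one positive and one negative slot, so that the image has norm exactly one. This leaves $f$ unchanged. Each image uses $O(1+\delta K)$ slots, which are available because $p$ exceeds a constant and $\delta K/p$ is small. ∎

## Appendix D. Proof of Lemma 6.5

Here the filter is $W=(W_0,\dots,W_d)=(1,\theta)$. Write $\tilde\sigma(s)=\sigma(s)-\sigma(0)=\sum_{j\ge1}\sigma_js^j$. The sigmoid has the partial fraction expansion

$$
\frac12+\sum_{j\ge1\text{ odd}}\frac{2s}{s^2+j^2\pi^2},
$$

and it is the derivative of softplus. It follows that $|\sigma_j|\le1$ for both activations. It also follows that $|\sigma_k|\ge7^{-k}$ for odd $k$ (sigmoid) and for even $k\ge2$ (softplus). Choose $k\in\{dM,dM+1\}$ of the appropriate parity.

**Interpolation.** For $K$ points $a\in[M]^d$, set $\theta_a=a/M$ and

$$
\Pi_a(W)=W_0^{\,k-d(M-1)}\prod_{i=1}^d\ \prod_{j\in[M]\setminus\{a_i\}}\frac{MW_i-jW_0}{a_i-j}.
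$$

This polynomial is homogeneous of degree $k$ and satisfies $\Pi_a(1,\theta_b)=\mathbf 1\{a=b\}$. The absolute values of its coefficients sum to at most $(2M)^k\le k^k$.

Let $\mathcal U=\{0,\dots,2k\}^{d+1}$. The absolute coefficients of all the Lagrange basis polynomials on $\{0,\dots,2k\}$ sum to at most

$$
\sum_{j=0}^{2k}\frac{(2k+1)!}{j!\,(2k-j)!}\le16^k .
$$

Hence each coefficient of a polynomial in $u\in\mathbb R^{d+1}$ of degree at most $2k$ is a fixed linear combination of its values on $\mathcal U$, with total absolute weight at most $16^{k(d+1)}$.

Apply this to $\sum_{j\le2k}\sigma_j(\rho\langle W,u\rangle)^j$, with $\rho=k^{-(d+3)}$. For a multi-index $\alpha$ of degree $k$, the coefficient of $u^\alpha$ is $\sigma_k\rho^k\binom k\alpha W^\alpha$. Combining these coefficients gives weights $\lambda_{a,u}$, with $\sum_u|\lambda_{a,u}|\le S:=k^k16^{k(d+1)}$, such that for all $\theta\in\Theta$,

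$$
\Big|\sum_{u\in\mathcal U}\lambda_{a,u}\,\tilde\sigma(\rho\langle W,u\rangle)-\sigma_k\rho^k\,\Pi_a(W)\Big|\le2S\big(2k(d+1)\rho\big)^{2k+1}. \tag{7}
$$

The right side bounds the Taylor tails, since $2k(d+1)\rho\le1/2$ for large $M$. After division by $|\sigma_k|\rho^k$, it is at most

$$
C^kk^{3k+1}\rho^{k+1}\le C^kk^{-2k}\le\frac1{4\sqrt K}
$$

for large $M$.

**Images.** In this proof, a slot of weight $\lambda$ consists of two kernel windows, with readout $\lambda$ and $-\lambda$ at their respective corners. All windows are disjoint, and the readout is zero elsewhere. The second window always stays blank. Writing $z$ in the first window adds $\lambda q^{-1/2}\tilde\sigma(\langle W,z\rangle)$ to $f$, and a blank slot adds nothing.

Give each pair $(a,u)$ a slot of weight $\sqrt q\,\Delta\lambda_{a,u}/(\sigma_k\rho^k)$. This lies in $[-1,1]$ when $\Delta\le M^{-CM}$ for a large enough $C$. The image $y_a$ carries $\rho u$ in slot $(a,u)$ for every $u\in\mathcal U$. These patches have total squared norm $O(k^{d+3}\rho^2)\le1/2$. By (7), under $\theta_b$ they contribute $\Delta g_{ab}$, with $|g_{ab}-\mathbf 1\{a=b\}|\le1/(4\sqrt K)$.

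For the constant terms, use $36q$ slots of weight $1$, each carrying $t\mathbf e$ with $0\le t\le1/(12\sqrt q)$. Since $\tilde\sigma(t)\ge t/6$ on $[0,1]$, they produce any value in $[0,1/2]$, independently of $\theta$. Their squared norm is at most $1/4$. Use $(1-\Delta)/2$ for $y_a$ and $1/2$ for $y_0$.

One slot of weight $0$ brings each norm to one. This gives (1) with $O(M^{2d+1})$ slots in total. ∎
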